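# Facility Location with a Fixed Number of Services or Cost Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

For metric facility location with service installation costs, Shmoys, Swamy and Levi gave a 6-approximation when one ordering of the facilities sorts the installation costs of all services. They also observed that unrestricted costs encode set cover. We ask what happens when the services come in $h$ given classes, each with its own ordering. Every instance with $s$ services has this form with $h=s$. The question therefore includes the general problem with a fixed number of services, for which the best known ratio was $O(\log s)$.

The answer is doubly logarithmic. We give a randomized algorithm with expected ratio $\ln\ln h+\ln\ln\ln h+O(1)$ that runs in polynomial time for every fixed $h$. With $s$ services and arbitrary installation costs, it attains this ratio for $h=s$ in time $4^s$ times a polynomial. Conversely, for every sufficiently large fixed $s$, it is NP-hard to achieve a ratio of $\ln\ln s-O(\ln\ln\ln s)$.

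When $h$ is part of the input, we obtain expected ratio $\ln h+O(\sqrt{\ln h})$ in polynomial time, matching set-cover hardness in the leading term. The $k$-median variant behaves differently. For large fixed $h$, an $\Omega(\log h)$ ratio is NP-hard to achieve even with $O(k)$ facilities, and we achieve $O(\log h\log\log h)$ with $O(k)$ facilities.

## 1 Introduction

In *facility location with service installation costs* [13], facilities $\mathcal F$ and clients $\mathcal D$ lie in a metric space with distances $c$. Client $j$ needs one service $g(j)$ from a set $\mathcal S$ of $s$ services. Opening facility $i$ costs $f_i$, and providing service $l$ there costs a further $f_i^l$. Each client pays its distance to an open facility that provides its service. The objective is the total of these three kinds of cost.

Shmoys, Swamy and Levi [13] identified a condition that makes the problem approximable within a constant: all services agree on how the facilities rank from cheap to expensive. We relax this condition. Call an instance *$h$-ordered* if it comes with a partition $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_h$ and total orders $\preceq_1,\dots,\preceq_h$ on $\mathcal F$ such that
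$$i\preceq_q i'\quad\Longrightarrow\quad f_i^l\le f_{i'}^l\ \text{ for all } l\in\mathcal S_q .$$
The case $h=1$ is that of [13], and every instance is $s$-ordered. *How does the best approximation ratio grow with $h$?*

The reduction from set cover suggests the answer $\ln h$. However, it spends one service on each element, and set cover with a fixed number of elements is easy. So it says nothing about a large network with few services or few orderings.

**Applications and Related Work.** Several orderings arise when families of goods depend on different resources. The price of cold storage may follow the local price of power, while that of bulk storage follows the price of land. A distributor can have many locations and products but only a few such families.

With one service the problem is uncapacitated facility location, whose optimal ratio $1.463\ldots$ is now known (see [10]). Ravi and Sinha [12] gave an $O(\log s)$-approximation for multicommodity facility location, which covers arbitrary installation costs. Running the algorithm of [13] on each class gives ratio $6h$. We know of no better bounds in terms of $s$ or $h$, even when these are constants. The natural linear program contains the set-cover relaxation, so its integrality gap is $\Omega(\log s)$.

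Svitkina and Tardos [14] studied hierarchical and submodular facility costs. When all facilities share one submodular cost function, Abbasi et al. [1] obtained ratio $O(\log\log|\mathcal D|)$. Elmachtoub, Natura and Neuwohner [7] showed that this is tight in the value-oracle model. These bounds grow with the number of clients, and that model does not allow services to rank the facilities differently.

**Our Results.** Our main result is a randomized algorithm for $h$-ordered instances with expected ratio $\ln\ln h+\ln\ln\ln h+O(1)$ (Theorem 3.2). Its running time is $\min\{(|\mathcal F|+1)^{2h},4^s\}$ times a polynomial. It is thus polynomial for fixed $h$ and any number of services. It is also polynomial for arbitrary installation costs when $s$ is logarithmic in the input size.

For every sufficiently large fixed $s$, a ratio of $\ln\ln s-O(\ln\ln\ln s)$ is NP-hard to achieve (Theorem 4.1). Hence, unless NP $\subseteq$ BPP, the best ratio in randomized polynomial time for fixed $h$ is
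$$\ln\ln h\pm O(\ln\ln\ln h),$$
and the same holds with $s$ in place of $h$. These statements are asymptotic in the parameter. Our additive constants are large, and we have not optimized them.

If the running time must be polynomial in $h$ as well, then set cover does determine the answer: we obtain expected ratio $\ln h+O(\sqrt{\ln h})$, however many services there are (Theorem 5.1).

Finally, we consider the $k$-median variant for fixed $h$, allowing $O(k)$ open facilities. Here we give ratio $O(\log h\log\log h)$ and NP-hardness of $\Omega(\log h)$ (Theorems 6.1 and 6.2). A limit on the number of facilities thus makes the ratio exponentially worse. We do not give an algorithm that respects the limit exactly.

**Our Techniques.** Suppose that a solution has opening and installation cost $O(OPT)$ and assignment cost $O(\lambda)\cdot OPT$. Adding about $\ln\lambda$ random samples of the fractional optimum turns it into a $(\ln\lambda+O(1))$-approximation. The idea of paying for the distortion of a tree embedding by sampling in this way is due to Abbasi et al. [1]. For fixed $h$, dynamic programming handles trees. But the standard embedding [9] has distortion logarithmic in the number of points, and we need $\lambda$ to depend only on $h$.

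We first move the clients to *sites*, much as Charikar et al. [4] reduce the number of points before embedding. The number of sites is still unbounded. However, when many sites of one class are close together, they can afford to share a facility, and the ordering tells us which facilities each can use. After buying these *backups*, we find that at every scale only $O(h^2\log h)$ sites in any one neighborhood still lack a facility within that scale.

We build a hierarchy around just these sites, using the random partitions of [3, 9]. As in Bartal [2], we also ignore distances far below the current scale. The resulting distortion is $O(\log^2h)$, which would give ratio about $2\ln\ln h$. To get the right leading constant, we solve a second tree problem in which each client may keep its first assignment. This cuts off the rare large stretches and gives $\lambda=O(\log h\log\log h)$.

## 2 A Linear Program

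All costs are nonnegative rationals, and distinct points may be at distance zero. We discard services that no client requests. By adding empty classes, we assume $h\ge16$. The relaxation from [13] is
$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,l}f_i^ly_i^l+\sum_{i,j}c(i,j)\,x_{ij}&&\text{(P)}\\
\text{s.t.}\quad&\sum_i x_{ij}=1&&\forall j\\
&0\le x_{ij}\le y_i,\qquad x_{ij}\le y_i^{g(j)}&&\forall i,j.
\end{aligned}
$$
Let $(x,y)$ be an optimal solution, let $LP\le OPT$ be its value, and put $\bar C_j=\sum_i c(i,j)x_{ij}$. We use the following result as a subroutine.

**Fact 2.1** ([13, Theorem 3.1]). *For 1-ordered instances, a deterministic polynomial-time algorithm finds a solution whose cost is at most 6 times the value of* (P).

A *configuration* is a set $X\subseteq\mathcal F\times\mathcal S$ of installations. We write $X_l=\{i:(i,l)\in X\}$ and call $X$ *complete* if every $X_l$ is nonempty. Its *facility cost* $f(X)$ is the cost of its installations plus the cost of opening the facilities they use. Its *assignment cost* is $C(X)=\sum_jc(j,X_{g(j)})$, where the distance to a set is the distance to its nearest member. Note that $f(X\cup X')\le f(X)+f(X')$. We fix an optimal configuration $X^*$, so that $f(X^*)+C(X^*)=OPT$.

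## 3 A Tree-Based Algorithm

The algorithm makes two calls to the following *tree problem*. We are given a laminar family of subsets of $\mathcal F$, with a penalty $\pi(V,l)\ge0$ for each member $V$ and service $l$. We seek a complete configuration $X$ minimizing
$$f(X)+\sum_{(V,l):\,V\cap X_l=\emptyset}\pi(V,l).$$
Lemma 3.6 below solves this within a factor of 2.

We use the parameters
$$K=\lceil h\ln h\rceil,\quad M=hK,\quad H=\sum_{k=1}^M\frac1k,\quad \beta=4H,\quad \mu=\lceil\log_2M\rceil,\quad \lambda=\beta(1+\lceil\ln\mu\rceil).$$
Thus $\beta$ and $\mu$ are $O(\log h)$, and $\lambda=O(\log h\log\log h)$.

**A1. Choosing sites.** For each class $q$, apply Fact 2.1 to the clients that request services in $\mathcal S_q$, with opening costs $f_i/h$. Each facility that receives a client in this run becomes a *site* of class $q$. A site inherits the location and the original costs of its facility. Sites of different classes are distinct even if they share a facility. Let $a(j)$ be the site of client $j$, and let $S(a)=\{g(j):a(j)=a\}$.

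**A2. Installing backups.** For a site $a$ of class $q$, consider the sites $b$ of class $q$ with $b\preceq_q a$, including $a$ itself. If there are fewer than $K$, set $r_a=\infty$. Otherwise let $N_a$ consist of the $K$ nearest to $a$, and let $r_a=\max_{b\in N_a}c(a,b)$.

Mark each site independently with probability $1/h$. For each $a$ with $r_a<\infty$, install $S(a)$ at one marked site of $N_a$, or at $a$ if there is none. Call the resulting configuration $X^0$.

**A3. Building a hierarchy.** Choose integers $t_0<t_1$ such that $6\cdot2^{t_0}$ is smaller than every positive distance and $2^{t_1}$ is at least the diameter. The *levels* are $t_0,\dots,t_1$, and polynomially many suffice. Site $a$ is *active* at level $t$ if $r_a>6\cdot2^t$. Independently for each level $t<t_1$, do the following, where "active" refers to level $t$.

1. For each active site $z$, let $J_z$ be the union of the intervals
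$$\Big[c(z,a)-\frac{2^t}{2M},\ c(z,a)+\frac{2^t}{2M}\Big]$$
over all active $a$ with $c(z,a)\le3\cdot2^t$. For a facility $p$, let $\varphi_z(p)$ be the total length of $[0,c(z,p)]\setminus J_z$.
2. Choose $\rho$ uniformly from $[0,2^t]$, and independently choose a uniformly random order of the active sites. Say that $z$ *captures* $p$ if $\varphi_z(p)\le\rho$.
3. The level-$t$ *label* of $p$ is the first site that captures it, or "none" if no site does.

Let the *cell* $V_t(p)$ be the set of facilities whose labels agree with those of $p$ at all levels $t,\dots,t_1-1$. In particular $V_{t_1}(p)=\mathcal F$. The cells form a laminar family. For a site $a$ and a nonempty set $P$ of facilities, define
$$\delta(a,P)=\sum\big\{2^t:\ a\text{ is active at level }t\text{ and }V_t(a)\cap P=\emptyset\big\},$$
and write $\delta(a,p)$ when $P=\{p\}$. The levels counted in this sum form an initial segment, and $\delta(a,P)=\min_{p\in P}\delta(a,p)$.

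**A4. Solving two tree problems.** Perform A3 twice independently, obtaining $\delta$ and $\delta'$. Find a complete configuration $X^1$ that minimizes
$$f(X)+\frac1{\beta\mu}\sum_j\delta\big(a(j),X_{g(j)}\big)\tag{3.1}$$
within a factor of 2, and set $D_j=\delta(a(j),X^1_{g(j)})$. Then find a complete configuration $X^2$ that minimizes
$$f(X)+\frac1\lambda\sum_j\min\Big\{D_j,\ \delta'\big(a(j),X_{g(j)}\big)\Big\}\tag{3.2}$$
within a factor of 2. Return $Y=X^0\cup X^1\cup X^2$.

Both objectives are instances of the tree problem. Put $\sigma_t=2^{t_0}+\dots+2^t$ and $\sigma_{t_0-1}=0$. At each level $t$ where $a(j)$ is active, client $j$ adds to the penalty $\pi(V_t(a(j)),g(j))$ in the relevant hierarchy. It adds $2^t/(\beta\mu)$ for (3.1), and $(\min\{D_j,\sigma_t\}-\min\{D_j,\sigma_{t-1}\})/\lambda$ for (3.2).

### 3.1 Analysis

We begin with the sites and their backups. Let $I_a=\sum_{l\in S(a)}f_a^l$.

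**Lemma 3.1.** $\sum_a(f_a/h+I_a)+\sum_jc(j,a(j))\le6\cdot OPT$.

*Proof.* Restricting $X^*$ to the services of class $q$ gives a solution of the $q$th instance in A1. Together these $h$ solutions pay each installation and assignment cost once, and each reduced opening cost $f_i/h$ at most $h$ times. Their total cost is therefore at most $OPT$. Now apply Fact 2.1. ∎

**Lemma 3.2.** *We have $\mathrm E[f(X^0)]\le12\cdot OPT$. Moreover, $c(a,X^0_l)\le r_a$ whenever $r_a<\infty$ and $l\in S(a)$.*

*Proof.* The distance bound holds by construction. The services $S(a)$ are installed at a site no later than $a$ in the ordering of their class, so they cost at most $I_a$. A site $b$ is used only if it is marked or $N_b$ has no marked site. This has probability at most $1/h+(1-1/h)^K\le2/h$. Hence $\mathrm E[f(X^0)]\le\sum_a(2f_a/h+I_a)$, and Lemma 3.1 applies. ∎

The next lemma is what removes the size of the instance from our bounds.

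**Lemma 3.3.** *A ball of radius $3\cdot2^t$ contains at most $M$ sites that are active at level $t$.*

*Proof.* Otherwise it contains $K$ active sites of one class $q$. Let $a$ be the last of them in $\preceq_q$. All $K$ lie within distance $6\cdot2^t$ of $a$. So $r_a\le6\cdot2^t$, contradicting that $a$ is active. ∎

**Lemma 3.4.** *Let $a$ be a site, $p$ a facility, and $d=c(a,p)$.*

*(i) If $a$ is active at level $t$ and $p\in V_t(a)$, then $d\le4\cdot2^t$.*

*(ii) For $t<t_1$, the level-$t$ labels of $a$ and $p$ differ with probability at most $Hd/2^t$, whether or not $a$ is active.*

*(iii) If $a$ is active at level $t<t_1$ and $d\le2^t/(2M)$, these labels always agree.*

*Proof.* By Lemma 3.3, $J_z$ has length at most $2^t$. So $\varphi_z(p)\ge c(z,p)-2^t$, and $z$ captures only facilities within distance $2\cdot2^t$. Also, $|\varphi_z(a)-\varphi_z(p)|\le|c(z,a)-c(z,p)|\le d$.

(i) For $t=t_1$, use the bound on the diameter. For $t<t_1$, the site $a$ captures itself, so its label is some site $z$. Both $a$ and $p$ are then within $2\cdot2^t$ of $z$.

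(ii) We follow the argument of [3]. We may assume $d\le2^t$. A site that can capture $a$ or $p$ lies within $3\cdot2^t$ of $a$, so there are at most $M$ of them. List them as $z_1,z_2,\dots$ by nondecreasing $\min\{\varphi_z(a),\varphi_z(p)\}$.

If the labels differ, then the first site in the random order that captures either point captures exactly one. The event that $z_k$ captures exactly one depends only on $\rho$ and has probability at most $d/2^t$. When it occurs, each of $z_1,\dots,z_k$ captures at least one of the points, and $z_k$ comes first among them with probability $1/k$. Summing over $k$ proves (ii).

(iii) Consider an active site $z$. If $c(z,a)\le3\cdot2^t$, the interval between $c(z,a)$ and $c(z,p)$ lies in $J_z$, so $\varphi_z(a)=\varphi_z(p)$. Otherwise both points are farther than $2\cdot2^t$ from $z$, and neither is captured. Thus the same sites capture $a$ and $p$. ∎

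**Lemma 3.5.** *For a site $a$ and a facility $p$ at distance $d$,*

*(i) $\min\{d,r_a\}\le12\,\delta(a,p)$;*

*(ii) $\Pr[\delta(a,p)>\xi]\le\beta d/\xi$ for all $\xi>0$;*

*(iii) $\mathrm E[\delta(a,p)]\le\beta\mu d$.*

*Proof.* (i) Let $\tau$ be the lowest level not counted in $\delta(a,p)$. It exists because $t_1$ is never counted. Either $a$ is inactive at level $\tau$ or Lemma 3.4(i) applies, so $\min\{d,r_a\}\le6\cdot2^\tau$. If $\tau=t_0$, this minimum is zero by the choice of $t_0$. Otherwise $\delta(a,p)\ge2^{\tau-1}$.

For (ii) and (iii), we may assume that $d>0$ and that $a$ is active at some level, since otherwise $\delta(a,p)=0$. Let $t_a$ be its highest active level. Let $E_u$ be the event that the level-$u$ labels of $a$ and $p$ differ. If no $E_u$ occurs, then $\delta(a,p)=0$. If $u$ is the highest level at which $E_u$ occurs, then
$$\delta(a,p)<2^{\min\{u,t_a\}+1}.\tag{3.3}$$

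(ii) By (3.3) and Lemma 3.4(ii), the probability is at most $\sum_{u:\,2^u>\xi/2}Hd/2^u\le4Hd/\xi$.

(iii) By (3.3), $\mathrm E[\delta(a,p)]\le\sum_u\Pr[E_u]\,2^{\min\{u,t_a\}+1}$. Every level belongs to at least one of four groups.

- Levels with $2^u<d$ contribute at most $4d$ in total.
- At most $\mu+1$ levels satisfy $d\le2^u<2Md$. Each contributes at most $2Hd$.
- Levels with $2^u\ge2Md$ and $u\le t_a$ contribute nothing, by Lemma 3.4(iii).
- Levels $u>t_a$ contribute at most $\sum_{u>t_a}Hd\,2^{t_a+1-u}\le2Hd$.

The total is at most $2Hd(\mu+4)\le\beta\mu d$, since $\mu\ge4$. ∎

We next solve the tree problem. With many services we cannot record which ones a subtree provides, so we use a threshold rule to decide where to install them. A similar rule for a single service on hierarchically separated trees appears in [8].

**Lemma 3.6.** *The tree problem can be solved exactly in time $4^s$ times a polynomial. On $h$-ordered instances it can be solved within a factor of 2 in time $(|\mathcal F|+1)^{2h}$ times a polynomial.*

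*Proof.* By adding sets with zero penalties, make the family a binary tree with root $\mathcal F$ and one leaf for each facility.

For the first claim, compute for each node $V$ and each $T\subseteq\mathcal S$ the least cost incurred in the subtree of $V$ when $T$ is exactly the set of services installed in $V$. At a leaf this is immediate. At an internal node, minimize the sum of the children's values over all $T_1\cup T_2=T$, and add $\sum_{l\notin T}\pi(V,l)$. The answer is the value at the root for $T=\mathcal S$.

For the second claim, fix a nonempty set $U$ of open facilities. Define
$$b_l(V)=\min_{i\in U\cap V}f_i^l,\qquad Q_l(V)=\sum_{\text{nodes }W\subseteq V}\pi(W,l),$$
where an empty minimum is $\infty$. Call $V$ *ripe* for $l$ if it is the root or $b_l(V)\le Q_l(V)$. Every ancestor of a ripe node is ripe. Put
$$\Psi(U)=\sum_{i\in U}f_i+\sum_l\Bigg(\sum_{V\text{ unripe for }l}\pi(V,l)+\sum_{V\text{ minimal ripe for }l}b_l(V)\Bigg).$$
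Install each service $l$ at the cheapest member of $U$ in each of its minimal ripe nodes. This configuration is complete and pays penalties only at unripe nodes. Its objective value is therefore at most $\Psi(U)$.

Conversely, let $X$ be any complete configuration, and let $U$ be its set of open facilities. Consider the installation costs and penalties that $X$ pays for $l$ in the subtree of $V$. They total at least $b_l(V)$ if $X_l$ meets $V$, as it does at the root. Otherwise they total $Q_l(V)$. So they total at least $b_l(V)$ when $V$ is ripe, and at least $Q_l(V)$ when $V$ is unripe.

The minimal ripe nodes are disjoint. The maximal unripe nodes are also disjoint, and their subtrees consist of exactly the unripe nodes. Each of the two inner sums in $\Psi(U)$ is thus at most what $X$ pays for $l$. Hence $\Psi(U)$ is at most twice the objective value of $X$.

It remains to minimize $\Psi$. Let the *signature* of $V$ list, for each $q$, the $\preceq_q$-first member of $U\cap V$, or record that $U\cap V$ is empty. There are at most $(|\mathcal F|+1)^h$ signatures. A signature determines $b_l(V)$ for every $l$. The signatures of two siblings determine both the signature of their parent and the parent's terms in $\Psi$. A dynamic program over signatures therefore minimizes $\Psi$ in the stated time. It pays $f_i$ at each open leaf and requires a nonempty signature at the root. ∎

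**Theorem 3.1.** *On an $h$-ordered instance, steps A1–A4 return a complete configuration $Y$ with*
$$\mathrm E[f(Y)]\le68\cdot OPT\qquad\text{and}\qquad\mathrm E[C(Y)]\le510\lambda\cdot OPT.$$
*They run in time $\min\{(|\mathcal F|+1)^{2h},4^s\}$ times a polynomial.*

*Proof.* The running time follows from Lemma 3.6. Let $p_j$ serve client $j$ in $X^*$, and let $d_j=c(a(j),p_j)$. By the triangle inequality and Lemma 3.1,
$$f(X^*)+\sum_jd_j\le7\cdot OPT.$$
Let $Z_1$ be the value of (3.1) at $X^1$, and let $Z_2$ be the value of (3.2) at $X^2$. Comparing $X^1$ with $X^*$ and using Lemma 3.5(iii), we get $\mathrm E[Z_1]\le14\cdot OPT$.

Condition on the first hierarchy, which fixes the numbers $D_j$. Lemma 3.5(ii) gives
$$\mathrm E\big[\min\{D_j,\delta'(a(j),p_j)\}\big]\le\int_0^{D_j}\min\Big\{1,\frac{\beta d_j}{\xi}\Big\}\,d\xi\le\beta d_j(1+\ln\mu)+\frac{D_j}\mu .$$
The last step splits the integral at $\xi=\beta\mu d_j$, beyond which the integrand is at most $1/\mu$. Since $\lambda\ge\beta$, we have $\sum_jD_j/(\lambda\mu)\le Z_1$. Comparing $X^2$ with $X^*$ and removing the conditioning yields
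$$\mathrm E[Z_2]\le2\Big(f(X^*)+\sum_jd_j+\mathrm E[Z_1]\Big)\le42\cdot OPT.$$
With Lemma 3.2, this gives $\mathrm E[f(Y)]\le(12+14+42)\,OPT$.

By Lemma 3.2 and Lemma 3.5(i), applied to both hierarchies,
$$c\big(a(j),Y_{g(j)}\big)\le12\min\Big\{D_j,\ \delta'\big(a(j),X^2_{g(j)}\big)\Big\}.$$
Therefore $C(Y)\le\sum_jc(j,a(j))+12\lambda Z_2$. Its expectation is at most $(6+504\lambda)\,OPT$. ∎

### 3.2 Improvement using sampling

We now spend more on facilities to reduce the assignment cost, as in [1].

**A5.** Perform $\gamma=\lceil\ln\lambda\rceil$ rounds, independent of each other and of $Y$. In each round, every facility $i$ draws an independent uniform $\theta_i\in[0,1]$. We add every pair $(i,l)$ with $\theta_i\le\min\{y_i,y_i^l\}$ to the configuration. At the end, each client goes to the nearest facility that provides its service.

**Theorem 3.2.** *On an $h$-ordered instance with $h\ge16$, steps A1–A5 return a solution of expected cost at most*
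$$\big(\ln\ln h+\ln\ln\ln h+O(1)\big)\cdot OPT,$$
*in time $\min\{(|\mathcal F|+1)^{2h},4^s\}$ times a polynomial. For arbitrary installation costs, this holds with $h=\max\{s,16\}$.*

*Proof.* Each round adds expected facility cost at most $LP$. Call $i$ *available* to $j$ in a round if $\theta_i\le x_{ij}$. In that case $(i,g(j))$ is added. In one round, the probability that no facility is available to $j$ is $\prod_i(1-x_{ij})\le1/e$. The expected sum of the distances from $j$ to its available facilities is $\bar C_j$.

For the analysis, assign $j$ to an available facility in the first round that has one, and use $Y$ if no round does. Its expected assignment cost is at most
$$\sum_{k\ge0}e^{-k}\,\bar C_j+e^{-\gamma}\,\mathrm E[c(j,Y_{g(j)})]\le2\bar C_j+\frac1\lambda\,\mathrm E[c(j,Y_{g(j)})].$$
By Theorem 3.1, the expected total cost is at most $(\gamma+2+68+510)\,OPT$. Finally, $\lambda=O(\log h\log\log h)$ gives $\gamma\le\ln\ln h+\ln\ln\ln h+O(1)$. ∎

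## 4 A Matching Hardness Result

We reduce from dominating set in graphs of bounded degree, reusing services at vertices that are far apart. Chlebík and Chlebíková derived the following from Trevisan's result [15] on set cover.

**Fact 4.1** ([5]). *There are constants $C_0>0$ and $B_0\ge3$ such that, for every $B\ge B_0$, it is NP-hard to approximate minimum dominating set in graphs of maximum degree at most $B$ within $\ln B-C_0\ln\ln B$.*

Let $G$ be such a graph, with $n$ vertices and domination number $k^*\ge n/(B+1)$. For an integer $L\ge1$, build an instance as follows.

- Place one facility and one client at each vertex, and let $c(u,v)=\min\{1,\operatorname{dist}_G(u,v)/L\}$.
- Color the vertices greedily so that distinct vertices within graph distance $L$ get different colors. At most $B^{L+1}$ colors are needed. The colors are the services, and each client requests its own color.
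- Set $f_i^l=0$ if color $l$ occurs in the closed neighborhood of $i$, and $f_i^l=n$ otherwise.

We specify the opening costs when we use the instance.

**Lemma 4.1.** *(i) There is a solution with $k^*$ open facilities, installation cost zero, and assignment cost at most $n/L$.*

*(ii) From a solution with open set $U$, installation cost less than $n$, and assignment cost $C$, we can compute a dominating set of size at most $|U|+C$.*

*Proof.* For (i), open a minimum dominating set and install every free service there.

For (ii), note that all the installations are free. Suppose that $j$ is assigned to a facility $i$ that does not dominate it. Then the closed neighborhood of $i$ contains a vertex $j'\ne j$ with the color of $j$. So $\operatorname{dist}_G(j,j')\ge L+1$, which gives $\operatorname{dist}_G(j,i)\ge L$ and $c(i,j)=1$. Thus $U$ leaves at most $C$ vertices undominated, and we add them to $U$. ∎

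**Theorem 4.1.** *There is a constant $C_1$ such that, for every sufficiently large fixed $s$, it is NP-hard to approximate instances with at most $s$ services within $\ln\ln s-C_1\ln\ln\ln s$. The same therefore holds for $h$-ordered instances, with $h$ in place of $s$.*

*Proof.* Take $B=\lfloor\ln s/(\ln\ln s)^3\rfloor$ and $L=(B+1)\lceil\ln B\rceil$, and set every $f_i=1$. Then $(L+1)\ln B=O(\ln s/\ln\ln s)$, so $B^{L+1}\le s$ for large $s$. By Lemma 4.1(i),
$$OPT\le k^*+n/L\le(1+1/\ln B)\,k^*.$$
A solution of cost $Z$ gives a dominating set of size at most $Z$: use Lemma 4.1(ii) if $Z<n$, and take all vertices otherwise.

An algorithm with ratio $\alpha=\ln B-C_0\ln\ln B-1$ would therefore approximate dominating set within $\alpha(1+1/\ln B)\le\alpha+1$. This is NP-hard by Fact 4.1. Our choice of $B$ gives $\alpha=\ln\ln s-O(\ln\ln\ln s)$. ∎

## 5 An LP-Rounding Algorithm for Many Orderings

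We now let $h$ be part of the input. Set cover on $h$ elements is the special case with one service for each element, one facility for each set, zero distances, and installation costs that are zero or prohibitively large. So for any constant $\eta>0$, ratio $(1-\eta)\ln h$ is NP-hard to achieve [6]. The following algorithm matches this bound for any number of services. Put
$$\epsilon=\frac1{3\sqrt{\ln h}},\qquad\kappa=\frac{\ln h}{1-2\epsilon}\le\ln h+2\sqrt{\ln h}.$$

**R1.** Open each facility $i$ independently with probability $\min\{1,\kappa y_i\}$. Let $R$ be the set opened.

**R2.** For each class $q$, apply Fact 2.1 to the clients of that class, with the opening costs in $R$ set to zero. Return the union of the solutions.

Let $LP_q$ be the value of (P) for the $q$th instance in R2. We bound these values by filtering [11] twice, first by distance and then by the ordering.

**Lemma 5.1.** $\mathrm E\big[\sum_qLP_q\big]\le3\,LP/\epsilon$.

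*Proof.* Fix $q$. Call a facility $i$ *good* if, for some $r$, the set $\{i'\preceq_q i:c(i,i')\le r\}$ has $y$-weight at least $1-2\epsilon$. Let $T_i$ be this set for the least such $r$. For good $i$, let $\psi(i)$ be a member of $R\cap T_i$, or $i$ itself if there is none. The latter has probability at most $e^{-\kappa(1-2\epsilon)}=1/h$. In both cases $\psi(i)\preceq_q i$.

Consider a client $j$ of class $q$. By Markov's inequality, the facilities within distance $\bar C_j/\epsilon$ carry at least $1-\epsilon$ of its assignment. List them in the order $\preceq_q$. Let $W_j$ be the suffix that begins with the facility at which the cumulative assignment first reaches $1-2\epsilon$. Then $w_j=\sum_{i\in W_j}x_{ij}\ge\epsilon$. Since $y_{i'}\ge x_{i'j}$ for all $i'$, every $i\in W_j$ is good with $r\le2\bar C_j/\epsilon$. Hence $c(j,\psi(i))\le3\bar C_j/\epsilon$.

For the clients and services of class $q$, define
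$$\hat x_{pj}=\frac1{w_j}\sum_{i\in W_j:\,\psi(i)=p}x_{ij},\qquad \hat y_p=\frac1\epsilon\sum_{\text{good }i:\,\psi(i)=p}y_i,\qquad \hat y_p^l=\frac1\epsilon\sum_{\text{good }i:\,\psi(i)=p}y_i^l .$$
This is feasible for the $q$th instance. Facilities in $R$ are free, so its expected opening cost is at most $\frac1{\epsilon h}\sum_if_iy_i$. Because $\psi(i)\preceq_q i$, its installation cost is at most $\frac1\epsilon\sum_i\sum_{l\in\mathcal S_q}f_i^ly_i^l$. Each client $j$ pays at most $3\bar C_j/\epsilon$. Summing over the $h$ classes proves the lemma. ∎

**Theorem 5.1.** *On $h$-ordered instances with $h\ge16$, steps R1 and R2 run in polynomial time and return a solution of expected cost at most $(\ln h+56\sqrt{\ln h})\cdot LP$.*

*Proof.* Step R1 has expected cost at most $\kappa\,LP$. By Fact 2.1 and Lemma 5.1, step R2 adds at most $18\,LP/\epsilon=54\sqrt{\ln h}\cdot LP$ in expectation. ∎

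## 6 The $k$-Median Variant

Let $OPT_k$ be the least cost of a solution that opens at most $k$ facilities. Step A5 is no longer affordable, since it would multiply the number of facilities by about $\ln\ln h$. We show that the guarantee obtained without it is close to the best possible.

**Theorem 6.1.** *On an $h$-ordered instance, we can find with probability at least $1/2$ a solution that opens at most $544k$ facilities and costs $O(\log h\log\log h)\cdot OPT_k$. The running time is as in Theorem 3.1.*

*Proof.* Suppose first that $OPT_k>0$ and that we know a number $z$ with $OPT_k\le kz\le2\,OPT_k$. Add $z$ to every opening cost. The new optimum is at most $OPT_k+kz\le2kz$. By Theorem 3.1, $Y$ opens at most $136k$ facilities in expectation and has expected cost $O(\lambda kz)$. By Markov's inequality, with probability at least $1/2$ neither quantity exceeds four times its bound.

We try the polynomially many relevant powers of two for $kz$, and keep the cheapest outcome with at most $544k$ facilities. To cover $OPT_k=0$, we also try a value $z>0$ so small that the resulting cost bound is below every positive cost in the input. ∎

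**Theorem 6.2.** *For every constant $A\ge1$ there is an $\eta>0$ such that the following holds for every sufficiently large fixed $s$. On instances with at most $s$ services, it is NP-hard to find a solution that opens at most $Ak$ facilities and costs at most $\eta\ln s\cdot OPT_k$.*

*Proof.* Fix $B\ge B_0$ with $\ln B-C_0\ln\ln B\ge A+1$. Use the instance of Section 4 with zero opening costs and $L=\lfloor\log_Bs\rfloor-1$. Let $\eta=1/(2(B+1)\ln B)$, so that $\eta\ln s\le L/(B+1)$ for large $s$.

For $k=k^*$, Lemma 4.1(i) gives $OPT_k\le n/L$. A solution of the stated quality then costs at most $n/(B+1)$, which is at most $k^*$ and less than $n$. Lemma 4.1(ii) turns it into a dominating set of size at most $(A+1)k^*$. Trying every $k$ thus approximates dominating set within $A+1$, which is NP-hard by Fact 4.1. ∎

## 7 Extensions

**Weighted Clients.** Our upper bounds hold when each client's assignment cost is multiplied by a nonnegative demand. Fact 2.1 holds in this setting [13, Section 6]. Steps A2 and A3 depend only on the sites, so it suffices to weight every sum over clients by the demands.

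**Subadditive Costs.** Suppose that offering the set $T$ of services at facility $i$ costs $f_i(T)$, where $f_i$ is any nonnegative subadditive function with $f_i(\emptyset)=0$. Replace $i$ by one copy for each $T\subseteq\mathcal S$, with opening cost $f_i(T)$. At this copy, service $l$ is free if $l\in T$ and costs $f_i(\{l\})$ otherwise.

Every original solution gives a new one of the same cost. By subadditivity, merging the copies converts a new solution back at no greater cost. Theorem 3.2 therefore gives expected ratio $\ln\ln s+\ln\ln\ln s+O(1)$, in time $2^{O(s)}$ times a polynomial, for this form of multicommodity facility location as well. The lower bound of Theorem 4.1 applies to it as a special case.
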